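# Byzantine-Resilient Federated PCA with Optimal Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much the nodes must transmit when an $r$-dimensional principal subspace of $\mathbb R^n$ is estimated from $L$ nodes, a fraction $\tau<1/2$ of which are Byzantine. The Subspace Median of Singh and Vaswani sends $nr$ numbers per node and is as accurate as one good node. We obtain the same guarantee, in one round and polynomial time, from $O(1+nr/L)$ numbers per node. We then determine the best accuracy achievable with $b$ bits per node. For Gaussian data with normalized inverse gap $\kappa$ and $m\gtrsim\kappa^2nr$ samples per node, and for $b\gtrsim1+nr/L$, the minimax Frobenius error is of order
$$\sqrt r\,2^{-\Theta(Lb/nr)}+\kappa\sqrt{\frac{nr}{m\min(b,nr)}}\left(\sqrt{\frac{nr}{L}}+\tau\right).$$
No logarithmic factors are hidden. The upper bound uses one round, while the lower bound allows any amount of interaction.

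## I. Introduction

In federated principal components analysis (PCA), each of $L$ nodes keeps its own data and sends a summary to a center. The center estimates the span of the top $r$ eigenvectors of an unknown $n\times n$ matrix $\Phi^*$. Some nodes may be Byzantine: they see all the data, know the algorithm, and coordinate their messages.

Singh and Vaswani [1] solved this problem with the Subspace Median. Each node sends a basis of its local subspace, and the center takes a geometric median of the projection matrices. Their main result [1, Theorem 3.3] gives error $\epsilon$ when the good nodes have error $O(\epsilon)$. The center thus receives $nrL$ numbers in order to learn about $nr$ parameters, and the guaranteed error does not improve with $L$. This work removes both inefficiencies and finds the optimal trade-off between communication and accuracy.

### A. Existing Work

*1) Resilient federated PCA.* Without attacks, averaging the local projection matrices attains the pooled-data rate for symmetric distributions [4]. Charisopoulos and Damle [2] align and filter the local bases, and tolerate $\tau<1/12$. Liu and Weng [3] aggregate the projections with a Huber loss for $\tau\le1/4$. They also give a depth-based method, which has a better contamination term but works on local covariance matrices, and a lower bound without communication limits. All these methods need at least a full basis from every node.

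*2) Estimation from few bits; no attacks.* The bit complexity of Gaussian mean estimation is well understood [5], [6], [7]. Cai and Wei [6] separate a localization phase from a refinement phase, and our protocol does the same. Collaborative compressors [8] exploit similarity between the nodes' vectors. Treating a projection matrix as a generic vector, however, means working in dimension of order $n^2$.

*3) Estimation from few bits under attack.* Local constraints are known to strengthen an attacker. This was shown for local privacy in [9] and for short messages by Acharya, Sun and Zhang [10]. The latter work is the closest in spirit to our trade-off. It treats discrete distributions and non-interactive protocols, with learning bounds that match up to logarithms. Robust mean estimation from quantized samples is studied in [11].

### B. Our Contributions

Our first contribution is the Sketched Subspace Median (Theorem 3.2). Under the hypothesis of [1, Theorem 3.3], and with public randomness, it lowers the communication from $nr$ to $O(1+nr/L)$ numbers per node. It also replaces the constant term in that theorem's failure probability by $e^{-(nr+L)}$.

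Our second contribution is the minimax rate displayed in the abstract (Theorems 4.1 and 4.2). To our knowledge, it is the first characterization of resilient PCA in terms of samples, bits and Byzantine fraction together.

The decoder that is optimal for every $\tau$ uses exhaustive search. Once $b$ exceeds $1+nr/L$ by a logarithmic factor, a polynomial-time decoder attains the rate with $\sqrt\tau$ in place of $\tau$. This is optimal if $\tau$ is a constant or if $O(nr)$ nodes are Byzantine.

### C. Novelty of the algorithmic and proof techniques

Each node uses a different sketch, which is too short to determine its subspace. The center therefore takes a median of subspaces that it cannot reconstruct individually. Our decoder combines sum-of-norms decoding from secure state estimation [12] with the isometry arguments of robust matrix sensing [13].

For refinement we use the periodic one-bit quantizer of Boufounos [14]. Correlating such bits with a sinusoid gives a Gaussian kernel [15]. We use the gradient of this kernel, and we bound its noise uniformly, without logarithmic loss, over all points to which an attacker could steer the center. The reflection symmetry that removes the bias is from [4], and the filter is from [16], [17].

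The attack-free part of the lower bound follows [7], [18]. For the Byzantine term we construct an online attack, driven by the running maximum of a likelihood ratio, that works against interactive protocols.

### D. Organization

Sec. II gives the setting. Sec. III treats general subspace estimation and Sec. IV treats PCA. Proofs are in Sec. V and the Appendix. Sec. VI concludes.

## II. Problem Set-up, Notation, and Preliminaries

### A. Problem setup

*1) Subspace estimation.* Let $n\ge2$. The matrix $\Phi^*\succeq0$ has eigenvalues $\sigma_1^*\ge\dots\ge\sigma_n^*$, with $\sigma_r^*-\sigma_{r+1}^*\ge\Delta>0$. Node $\ell$ holds a symmetric estimate $\Phi_\ell$. Let $P^*$ and $P_\ell$ project onto the top $r$ eigenvectors of $\Phi^*$ and $\Phi_\ell$, and put $E_\ell=P_\ell-P^*$.

*2) PCA.* Here $\Phi_\ell=D_\ell D_\ell^\top/m$, where $D_\ell$ is $n\times m$. All $Lm$ columns are i.i.d. with mean zero and covariance $\Phi^*$. A bound $\kappa\ge\sigma_1^*/\Delta$ is known.

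*3) Attacks.* The nodes and the center share random coins that are independent of the data. The coins are not counted as communication and are not secret.

**Assumption 1.** We have $\tau\le1/2-\gamma$ for some $\gamma\in(0,0.1]$. The adversary knows $\Phi^*$, all data and all coins. It may take over at most $\tau L$ nodes, chosen adaptively, and replace their messages.

### B. Notation

Put $d=nr$ and $\bar b=\min(b,d)$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Let $\mathcal G$ be the set of rank-$r$ orthogonal projections. The subspace distance of [1] is $SD_F(X,Y)=\|X-Y\|_F/\sqrt2$. The binary KL divergence is $\psi(a,p)$.

For symmetric $Z$, let $\mathrm{proj}(Z)$ be the projection onto its top $r$ eigenvectors. This is a nearest point of $\mathcal G$ to $Z$, so
$$\|\mathrm{proj}(Z)-P^*\|_F\le2\|Z-P^*\|_F.\tag{1}$$

For $X\in\mathcal G$ put $R_X=2X-I$ and $\Pi_XZ=(Z-R_XZR_X)/2$. This is the orthogonal projection of the symmetric matrices onto the tangent space $T_X$ of $\mathcal G$. At $X=P^*$ we write $R$ and $\Pi_*$, and we put $P_\perp=I-P^*$. Let $\mathcal V$ be the set of symmetric matrices with rank at most $2r$ and Frobenius norm at most 1. It contains the unit ball of every $T_X$.

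The letters $c,C$ denote positive constants that may change between uses. Running times count arithmetic operations.

### C. Preliminaries

**Claim 2.1** (Davis–Kahan [19, Theorem 2]). Let $\Phi,\Phi'$ be symmetric, with top-$r$ projections $P,P'$. If $\Phi$ has gap $\Delta$ after its $r$-th eigenvalue, then
$$\|P-P'\|_F\le2\sqrt2\,\min\big(\sqrt r\|\Phi-\Phi'\|,\|\Phi-\Phi'\|_F\big)/\Delta.$$

**Claim 2.2** ([20, Theorem 11.1.5]). Let the matrix $G$ and the vector $g$ have i.i.d. $N(0,1)$ entries. If $f$ is a seminorm with $f(y)\le\beta\|y\|_2$, then for every bounded set $T$,
$$\mathbb E\sup_{x\in T}|f(Gx)-\mathbb Ef(Gx)|\le C\beta\,\mathbb E\sup_{x\in T}|\langle g,x\rangle|.$$

**Claim 2.3** (Log-Sobolev inequality [22]). Under $N(0,v^2I)$, every smooth $f>0$ satisfies $\mathbb E[f\log(f/\mathbb Ef)]\le\frac{v^2}2\mathbb E[\|\nabla f\|^2/f]$.

We also use textbook concentration inequalities, symmetrization and the contraction principle [20], [21].

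## III. Resilient Federated Subspace Estimation

### A. Proposed solution: Sketched Subspace Median

For $\ell\le L$ and $j\le k$, let $A_{\ell j}$ be independent copies of $(G+G^\top)/2$, where $G$ is an $n\times n$ standard Gaussian matrix. Thus $\langle A_{\ell j},H\rangle\sim N(0,\|H\|_F^2)$ for symmetric $H$, and $\mathbb E\|A_{\ell j}\|\le2\sqrt n$. Let $\theta_{\ell j}$ be independent and uniform on $[0,2\pi)$. Define a linear sketch and a one-bit sketch by
$$\mathcal A_\ell X=k^{-1/2}\big(\langle A_{\ell j},X\rangle\big)_{j\le k},\qquad \mathcal H_\ell^\lambda(X)=\big(\operatorname{sign}\cos(\langle A_{\ell j},X\rangle/\lambda+\theta_{\ell j})\big)_{j\le k}.$$

**Algorithm 1** (Sketched Subspace Median; parameters $\delta,\gamma,k$).

- *Node $\ell$:* send $y_\ell=\mathcal A_\ell P_\ell$.
- *Center:* minimize $\frac1L\sum_\ell\|y_\ell-\mathcal A_\ell X\|$ over $\{0\preceq X\preceq I,\ \operatorname{tr}X=r\}$, to additive accuracy $\delta/10$. Call the solution $\hat X$, and output $X_0=\mathrm{proj}(\hat X)$.

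The center's problem is convex and is solvable in polynomial time. Two variants send finitely many bits.

- *Rounded version.* The node rounds each entry of $y_\ell$ to the nearest multiple of $\delta/(10\sqrt k)$. If $\|y_\ell\|>2\sqrt r$, it sends zero instead.
- *One-bit version.* The node sends $y_\ell=\mathcal H_\ell^\lambda(P_\ell)$ with $\lambda=40\delta/\gamma$. The center searches a fixed smallest $\delta$-net of $\mathcal G$. It outputs the point $X_0$ that minimizes the total Hamming distance between the $y_\ell$ and the $\mathcal H_\ell^\lambda(X_0)$.

### B. Guarantees

Call a node *reliable* if it is not Byzantine and $\|E_\ell\|_F\le\delta$.

**Lemma 3.1.** Fix any $P_1,\dots,P_L\in\mathcal G$. Each statement below holds with probability at least $1-e^{-2(d+L)}$, simultaneously for all attacks that leave at least $(1/2+\gamma)L$ reliable nodes.

1. If $k\ge C\gamma^{-2}(1+d/L)$, Algorithm 1 gives $\|X_0-P^*\|_F\le2\delta/\gamma$.
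2. The rounded version gives $4\delta/\gamma$ with $C\gamma^{-2}(1+d/L)\log(2+\sqrt r/\delta)$ bits per node.
3. The one-bit version gives $41\delta/\gamma$ if $k\ge C\gamma^{-2}\big(1+(d/L)\log(2+\sqrt r/\delta)\big)$.

*Proof.* See Sec. V-A.

**Theorem 3.2** (Sketched Subspace Median guarantee). Let Assumption 1 hold and let $0<p<1/2-\gamma-\tau$. Suppose the $\Phi_\ell$ are independent and
$$\Pr\Big\{\|\Phi_\ell-\Phi^*\|\le\frac{\epsilon\Delta}{92\sqrt r}\Big\}\ge1-p\quad\text{for each }\ell.$$
Run Algorithm 1 with $\delta=\sqrt2\epsilon/46$ and $k=\lceil C\gamma^{-2}(1+nr/L)\rceil$ numbers per node. Then, with probability at least $1-e^{-(nr+L)}-\exp(-L\psi(1/2-\gamma-\tau,p))$,
$$SD_F(X_0,P^*)\le\frac{\epsilon}{23\gamma}.$$

*Proof.* See Sec. V-B.

Taking $\gamma=0.1$ gives the setting of [1, Theorem 3.3], whose proof also uses independence. The error is then below $\epsilon/2$. If the Byzantine set is fixed in advance, the hypothesis is needed only outside that set, since its members can be assigned $\Phi_\ell=\Phi^*$.

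## IV. Application: Resilient Federated PCA

The error of a single node is of order at most
$$\epsilon_0:=\kappa\sqrt{nr/m}.$$
This is the accuracy guaranteed by [1, Corollary 4.1] and by Theorem 3.2. Additional bits can reduce the error well below $\epsilon_0$.

### A. Refining the median

Given $y_\ell=\mathcal H_\ell^\lambda(P_\ell)$, the center can evaluate, at any $X$,
$$g_\ell(X)=-\frac{\pi\lambda}{2k}\sum_{j\le k}y_{\ell j}\sin\big(\langle A_{\ell j},X\rangle/\lambda+\theta_{\ell j}\big)A_{\ell j}.$$
Averaging over $\theta$ gives $\mathbb E[\operatorname{sign}\cos(a+\theta)\sin(x+\theta)]=\frac2\pi\sin(x-a)$. Gaussian integration by parts then gives
$$\mathbb E[g_\ell(X)\mid P_\ell]=\phi(P_\ell-X),\qquad\phi(Z):=e^{-\|Z\|_F^2/(2\lambda^2)}Z.\tag{2}$$
So one message estimates the direction from any nearby $X$ to $P_\ell$, and the center can iterate without contacting the node again. We write $\hat g_\ell$ for the same expression computed from the received bits.

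**Algorithm 2** (Refined Sketched Subspace Median).

*Parameters.* With constants $C_0,C_1$ fixed in Sec. V-C, set
$$\delta=C_0\epsilon_0,\quad\delta'=\delta\sqrt{2/\gamma},\quad h_0=82\delta'/\gamma,\quad M=500/\gamma,$$
$$\lambda=Mh_0,\quad k=\lfloor b/2\rfloor,\quad s=\lambda/\sqrt{\min(k,d)}.$$

*Node $\ell$.* Use at most $b/2$ bits for the rounded or one-bit version of Algorithm 1, with parameters $(\delta',\gamma/2)$. Also send $\mathcal H^\lambda_\ell(P_\ell)$, computed from new sketches.

*Center.* Decode $X_0$ from the first part of the messages. Then apply one of two decoders.

- *Filter decoder.* Put $h_t=2^{-t}h_0$ and $h_*=32C_1\gamma^{-1}s\sqrt{d/L+\tau}$. For $t=0,1,\dots$, while $h_t\ge h_*$, apply the filter of Lemma 5.3 to the points $\Pi_{X_t}\hat g_\ell(X_t)$, with $S=C_1s\sqrt{1+d/L}+12h_t/M$. If it returns $\hat\mu$, set $X_{t+1}=\mathrm{proj}(X_t+\hat\mu)$. Output the last iterate.
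- *Clipping decoder.* Let $\chi$ clip a real number to $[-100s,100s]$. Among $X\in\mathcal G$ with $\|X-X_0\|_F\le h_0$, output a minimizer of
$$\sup_{V\in T_X,\ \|V\|_F\le1}\Big|\frac1L\sum_\ell\chi(\langle\hat g_\ell(X),V\rangle)\Big|.$$

**Theorem 4.1** (Upper bound). Consider Gaussian PCA under Assumption 1, with $m\ge C\kappa^2nr$. There are one-round protocols, sending at most $b$ bits per node, whose output $\hat P$ satisfies the following with probability at least $1-e^{-n}$. The constants depend only on $\gamma$.

1. If $b\ge C(1+nr/L)$, then
$$SD_F(\hat P,P^*)\le C\Big[\sqrt r\,2^{-cLb/(nr)}+\frac{\epsilon_0}{\sqrt{\bar b}}\Big(\sqrt{\frac{nr}L}+\tau\Big)\Big].$$
2. If $b\ge C(1+nr/L)\log\frac m{\kappa^2n}$, then, in polynomial time,
$$SD_F(\hat P,P^*)\le C\frac{\epsilon_0}{\sqrt{\bar b}}\sqrt{\frac{nr}L+\tau}.$$
3. If $L\le n$ and $m\ge\kappa^2L\bar b/r$, both statements hold for all data with sub-Gaussian norm at most $K\sqrt{\sigma_1^*}$. The constants then also depend on $K$.

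*Proof.* See Sec. V-C to V-F.

### B. A matching lower bound

In an *interactive protocol*, the center repeatedly selects a node, which answers with one bit. The bit may depend on the node's data, the coins and the entire history. Each node is asked at most $b$ times. Messages from the center are free.

**Theorem 4.2** (Lower bound). Let $r\le n/2$, $\kappa\ge2$, $m\ge\kappa^2n$ and $Lb\ge nr$. For every interactive protocol there are a Gaussian PCA instance with $\sigma_1^*/\Delta\le\kappa$ and an attack obeying Assumption 1 such that, with probability at least $1/2$,
$$SD_F(\hat P,P^*)\ge c\Big[\sqrt r\,4^{-Lb/(nr)}+\frac{\epsilon_0}{\sqrt{\bar b}}\Big(\sqrt{\frac{nr}L}+\tau\Big)\Big].$$
Here $c$ is absolute. The first term alone is a lower bound for every $b$, even with no attack and with $\Phi_\ell=\Phi^*$ at every node.

*Proof.* See Sec. V-G.

### C. Discussion and Comparisons

*1) The cost of single-node accuracy.* Lemma 3.1 reaches error $O(\epsilon_0)$ with $O(1+\frac{nr}L\log\frac m{\kappa^2n})$ bits per node. The first term of Theorem 4.2 shows that this order is necessary.

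*2) The pooled rate.* If $L\ge\log\frac m{\kappa^2n}$, then $b=Cnr$ bits give error of order $\kappa(\sqrt{nr/(Lm)}+\tau/\sqrt m)$. This matches the lower bound of [3] for unlimited communication. The number of samples per node needed for error $\epsilon$ falls from order $\kappa^2nr/\epsilon^2$ in [1] to order
$$\kappa^2\Big(nr+\frac{nr}{L\epsilon^2}+\frac{\tau^2}{\epsilon^2}\Big).$$

*3) The cost of an attack.* For $\tau\le\sqrt{nr/L}$, Byzantine nodes affect only the constants. For larger $\tau$ they impose an error floor of order $\tau\epsilon_0/\sqrt{\bar b}$. Neither more nodes nor more rounds can lower it.

**Table I.** Gaussian PCA, worst case over spectra, constants omitted.

| Method | Sent per node | Error in $SD_F$ |
|---|---|---|
| Subspace Median [1] | $nr$ reals | $\epsilon_0$ |
| Huber aggregation [3] | $nr$ reals | $\epsilon_0(L^{-1/2}+\tau)$, up to logarithms |
| Theorem 3.2 | $1+nr/L$ reals | $\epsilon_0$ |
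| Theorem 4.1, $L\ge\log\frac m{\kappa^2n}$ | $nr$ bits | $\epsilon_0(L^{-1/2}+\tau/\sqrt{nr})$ |
| Theorems 4.1 and 4.2 | $b$ bits | $\sqrt r\,2^{-\Theta(Lb/nr)}+\epsilon_0(\sqrt{nr/L}+\tau)/\sqrt{\bar b}$ |

## V. Proofs for Sec. III and IV

### A. Proof of Lemma 3.1

*Part 1.* Let $X$ be feasible and $H=X-P^*$. The matrix $P_\perp HP_\perp$ is positive semidefinite, and its trace is $-\operatorname{tr}(P^*H)\le\sqrt r\|H\|_F$. The remainder $H-P_\perp HP_\perp$ has rank at most $2r$. Hence $\|H\|_*\le3\sqrt r\|H\|_F$.

Let $\mathcal T$ be the set of symmetric $H$ with $\|H\|_F=1$ and $\|H\|_*\le3\sqrt r$. Then $\mathbb E\sup_{\mathcal T}|\langle A_{11},H\rangle|\le6\sqrt d$. For $J\subseteq[L]$, apply Claim 2.2 to $f(y)=k^{-1/2}\sum_{\ell\in J}\|y_\ell\|$, with $\beta=\sqrt{L/k}$. The supremum in the claim is a $\beta$-Lipschitz function of the Gaussian entries. Also, $1-k^{-1/2}\le\mathbb E\|\mathcal A_\ell H\|\le1$. Gaussian concentration and a union bound over the $2^L$ sets give
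$$\Big|\sum_{\ell\in J}\|\mathcal A_\ell H\|-|J|\Big|\le\omega L\quad\text{for all }J\text{ and }H\in\mathcal T,\qquad\omega=C\sqrt{\frac{d+L}{Lk}}\le\frac\gamma{20},\tag{3}$$
with failure probability at most $\frac13e^{-2(d+L)}$.

The joint law of the norms $\|\mathcal A_\ell H_\ell\|$ is the same for all fixed unit matrices $H_\ell$. So (3) also holds, each time with this failure probability, with $H$ replaced by $E_\ell/\|E_\ell\|_F$ and by $P_\ell/\sqrt r$. If $E_\ell=0$, use any unit matrix.

Let $J$ be the set of reliable nodes, with $|J|=(1/2+\gamma')L$ and $\gamma'\ge\gamma$. To cover rounding, allow $\|y_\ell-\mathcal A_\ell P_\ell\|\le\delta/10$ on $J$. Put $H=\hat X-P^*$. Since $P^*$ is feasible, the triangle inequality gives
$$\sum_J\|\mathcal A_\ell H\|-\sum_{J^c}\|\mathcal A_\ell H\|\le2\sum_J\|y_\ell-\mathcal A_\ell P^*\|+L\delta/10.\tag{4}$$
By (3), this implies $1.9\gamma'\|H\|_F\le(1.21+2.2\gamma')\delta$. Thus $\|H\|_F\le\delta/\gamma$, and (1) finishes the proof.

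*Part 2.* By (3) for $P_\ell/\sqrt r$, at most $\omega L$ nodes have $\|\mathcal A_\ell P_\ell\|>2\sqrt r$. Remove them from $J$ and use the argument above with $\gamma/2$. A rounded message consists of $k$ integers with average magnitude at most $20\sqrt r/\delta+1$. Encode each integer $z$ by a prefix code of length $O(\log(2+|z|))$. Jensen's inequality gives the stated total length.

*Part 3.* Basis matrices lie in a ball of radius $\sqrt r$ in $\mathbb R^d$, and $U\mapsto UU^\top$ is 2-Lipschitz on them. So the net has at most $(1+4\sqrt r/\delta)^d$ points. Let $X'$ be a net point within $\delta$ of $P^*$.

Two matrices at distance $t\lambda$ give different bits with probability $\mathbb E\,\mathrm{dist}(tg,2\pi\mathbb Z)/\pi$, where $g\sim N(0,1)$. This probability is at most $t$. It is at least $(1-\mathbb E\cos tg)/\pi$, which exceeds $0.1$ for $t\ge1$.

Fix a net point $X$ with $\|X-X'\|_F\ge\lambda$. Fix also a set $J$ of at least $(1/2+\gamma)L$ nodes with $\|E_\ell\|_F\le\delta$. Let $\mathsf d_\ell(Y,Z)$ be the Hamming distance between $\mathcal H_\ell^\lambda(Y)$ and $\mathcal H_\ell^\lambda(Z)$. If $J$ is uncorrupted, then as in (4) the objective at $X$ exceeds that at $X'$ by at least
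$$\sum_J\mathsf d_\ell(X,X')-\sum_{J^c}\mathsf d_\ell(X,X')-2\sum_J\mathsf d_\ell(P_\ell,X').$$
This is a sum of $Lk$ independent variables in $[-2,1]$. Its mean is at least $Lk(0.2\gamma-4\delta/\lambda)=0.1\gamma Lk$. By Hoeffding's inequality it is positive except with probability $e^{-\gamma^2Lk/450}$. A union bound over $X$ and $J$ gives $\|X_0-P^*\|_F\le\lambda+\delta\le41\delta/\gamma$. ∎

### B. Proof of Theorem 3.2

By Claim 2.1, each node has $\|E_\ell\|_F\le\delta$ with probability at least $1-p$. Put $a=1/2-\gamma-\tau$. By Chernoff's bound, at most $aL$ nodes violate this inequality, except with probability $e^{-L\psi(a,p)}$. Every attack then leaves at least $(1/2+\gamma)L$ reliable nodes. Condition on the data and apply Lemma 3.1. ∎

### C. Lemmas for proving Theorem 4.1

The three lemmas below are proved in the Appendix. The condition on $m$ ensures $\lambda\le1$. Define
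$$\mathcal B=\{X\in\mathcal G:\|X-P^*\|_F\le2h_0\},$$
$$N_\ell(X,V)=\langle g_\ell(X)-\phi(P_\ell-X),V\rangle,\qquad\xi_\ell=\Pi_*\phi(E_\ell).$$
These quantities use the uncorrupted bits of all $L$ nodes.

**Lemma 5.1** (Data noise). For Gaussian data and large enough $C_0$:

(a) $\mathbb E\|E_\ell\|_F^2\le\delta^2$, and $\frac1L\sum_\ell\|E_\ell\|_F^2\le\delta^2$ with probability at least $1-e^{-2n}$.

(b) $RP_\ell R$ has the same law as $P_\ell$.

(c) For $V\in\mathcal V$, the variable $\langle\xi_\ell,V\rangle$ is symmetric and $\mathbb E\exp(\langle\xi_\ell,V\rangle^2/s^2)\le2$.

**Lemma 5.2** (Sketch noise). Fix the data, a unit vector $u\in\mathbb R^L$ and $t\ge0$. With probability at least $1-e^{-t}$,
$$\sup_{X\in\mathcal B,\,V\in\mathcal V}\Big|\sum_\ell u_\ell N_\ell(X,V)\Big|\le C\lambda\sqrt{(d+t)/k}.$$

**Lemma 5.3** (Filter; cf. [16], [17]). Let $\tau\le1/2-\gamma$, and let $z_1,\dots,z_L$ be vectors. Suppose that some $J$ with $|J|\ge(1-\tau)L$ satisfies
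$$\frac1L\sum_J(z_\ell-\mu)(z_\ell-\mu)^\top\preceq S^2I,\qquad\Big\|\frac1L\sum_J(z_\ell-\mu)\Big\|\le\beta.$$
Given the vectors, $S$ and $\gamma$, a polynomial-time filter returns $\hat\mu$ with $\|\hat\mu-\mu\|\le(\beta+2\sqrt\tau S)/\gamma$.

*Nets.* The set $\mathcal V$ has a $1/4$-net of size $e^{Cd}$ [23, Lemma 3.1]. A symmetric matrix of rank at most $4r$ is a sum of two of rank at most $2r$ and no larger norm. So the supremum of any seminorm over $\mathcal V$ is at most twice its maximum over the net.

By Lemma 5.1(c) and this net, $\sup_{\mathcal V}|\sum_\ell u_\ell\langle\xi_\ell,V\rangle|\le Cs\sqrt{d+t}$ with probability at least $1-e^{-t}$. Apply this bound and Lemma 5.2 first to $u=(1,\dots,1)/\sqrt L$, with $t=Cd$. Apply them next to a $1/2$-net of the unit sphere of $\mathbb R^L$, with $t=C(d+L)$. Writing $a_\ell=N_\ell(X,V)+\langle\xi_\ell,V\rangle$, we get
$$\Big|\frac1L\sum_\ell a_\ell\Big|\le C_1s\sqrt{d/L},\qquad\Big(\frac1L\sum_\ell a_\ell^2\Big)^{1/2}\le C_1s\sqrt{1+d/L}\tag{5}$$
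for all $X\in\mathcal B$ and $V\in\mathcal V$, with probability at least $1-e^{-2n}$.

*Linearization.* For $X\in\mathcal B$ put $H=P^*-X$ and $h=\|H\|_F$. Relative to $X$, the diagonal blocks of $H$ are $-XP_\perp X$ and $(I-X)P^*(I-X)$. Changing the sign of the first block and adding gives $H^2$. This and the formula for $\Pi_X$ yield
$$\|H-\Pi_XH\|_F\le h^2,\qquad\|(\Pi_X-\Pi_*)V\|_F\le2h\|V\|_F.\tag{6}$$

At a point of norm $t\lambda$, the Jacobian of $\phi$ has eigenvalues $e^{-t^2/2}$ and $(1-t^2)e^{-t^2/2}$. Both lie within $2t$ of 1. Therefore
$$\|\phi(E_\ell+H)-\phi(E_\ell)-H\|_F\le2h(\|E_\ell\|_F+h)/\lambda.$$
Combining this with (6) and $\lambda\le1$, every unit $V\in T_X$ satisfies
$$\langle g_\ell(X),V\rangle=\langle H,V\rangle+a_\ell+\rho_\ell,\qquad|\rho_\ell|\le4h(\|E_\ell\|_F+h)/\lambda.\tag{7}$$
By Lemma 5.1(a), the root mean square of $\rho_\ell$ is at most $12h/M$. This holds in expectation and, on the event in that lemma, over the $L$ nodes.

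### D. Proof of Theorem 4.1, part 2

On the event of Lemma 5.1(a), at most $\gamma L/2$ nodes have $\|E_\ell\|_F>\delta'$. The rounded version of Algorithm 1 fits in $b/2$ bits, so Lemma 3.1 gives $\|X_0-P^*\|_F\le h_0$.

Assume inductively that $X=X_t$ has $h\le h_t$, and that $h_t\ge h_*$. Let $J$ be the set of uncorrupted nodes and $\mu=\Pi_XH$. By (5) and (7), Lemma 5.3 applies with the stated $S$ and with
$$\beta=C_1s\sqrt{d/L}+12h_t/M+\sqrt\tau S.$$
The last term bounds the omitted nodes by Cauchy–Schwarz. Now (1), (6) and $h_t\le1/M$ give
$$\|X_{t+1}-P^*\|_F\le\frac2\gamma\Big(4C_1s\sqrt{d/L+\tau}+\frac{48h_t}M\Big)+2h_t^2\le\frac{h_*}4+\frac{h_t}4\le h_{t+1}.$$
The attacker may influence $X_t$, but (5) holds uniformly in $X$. Since $h_0/h_*\le\sqrt L$, the loop has at most $1+\log_2L$ steps. The final error is at most $h_*$, and $s\le C\epsilon_0/\sqrt{\bar b}$. The three events used fail with total probability at most $3e^{-2n}$. ∎

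### E. Proof of Theorem 4.1, part 1

Use the one-bit version of Algorithm 1. For small $c$, its budget of $b/2$ bits supports any accuracy parameter at least $\delta''=\sqrt r\,2^{-cLb/d}$. If $\delta''\ge\delta'$, run it with $\delta''$ and output $X_0$, which has error $O(\delta'')$. Otherwise run it with $\delta'$, so that $\|X_0-P^*\|_F\le h_0$.

Let $c_0$ be a small constant. If $\tau+\sqrt{d/L}>c_0$, the filter decoder already gives the claim. In the remaining case use the clipping decoder. Put $\Gamma=100s$ and $\Psi(X,V)=\mathbb E\chi(\langle g_1(X),V\rangle)$.

*Uniform convergence.* We show that, with probability at least $1-e^{-2n}$,
$$\sup_{\mathcal B\times\mathcal V}\Big|\frac1L\sum_\ell\chi(\langle\hat g_\ell(X),V\rangle)-\Psi(X,V)\Big|\le\eta:=Cs\big(\tau+\sqrt{d/L}\big).\tag{8}$$
Replacing $\hat g_\ell$ by $g_\ell$ costs at most $2\tau\Gamma$. By symmetrization and contraction, the expected supremum is then at most $\frac4L\mathbb E\sup|\sum_\ell e_\ell\langle g_\ell(X),V\rangle|$, where the $e_\ell$ are independent signs. The terms $N_\ell$ contribute $Cs\sqrt{d/L}$, by Lemma 5.2 with $u=e/\sqrt L$.

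For the remaining terms, write the Gaussian kernel as an inner product of unit vectors $\varphi(\cdot)$ in a Hilbert space. Then $\phi(P_\ell-X)=\langle\varphi(P_\ell),\varphi(X)\rangle(E_\ell+H)$, and so
$$\sup_{X\in\mathcal B}\Big\|\sum_\ell e_\ell\phi(P_\ell-X)\Big\|_F\le\Big\|\sum_\ell e_\ell E_\ell\otimes\varphi(P_\ell)\Big\|+\lambda\Big\|\sum_\ell e_\ell\varphi(P_\ell)\Big\|.$$
The right side has mean at most $2\lambda\sqrt L\le2s\sqrt{dL}$. The bounded differences inequality adds $C\Gamma\sqrt{n/L}$, which proves (8).

*The truth is a zero of $\Psi$.* Let $V^*\in T_{P^*}$. Conjugating $P_1$ and all $A_{1j}$ by $R$ preserves their joint law, the bits and the inner products $\langle A_{1j},P^*\rangle$. It reverses the sign of each $\langle A_{1j},V^*\rangle$. So $\langle g_1(P^*),V^*\rangle$ is symmetric, and $\Psi(P^*,V^*)=0$.

The decoder's feasible set contains $P^*$ and lies in $\mathcal B$. By (8), its output $\hat P$ satisfies $|\Psi(\hat P,V)|\le2\eta$ for every unit $V\in T_{\hat P}$.

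*Growth away from the truth.* Fix $X\in\mathcal B$ with $h>0$. Put $x=\|\Pi_XH\|_F\ge h/2$, $V=\Pi_XH/x$ and $V^*=\Pi_*V$. By (7), $\langle g_1(X),V\rangle=x+\zeta+y$, where
$$\zeta=\langle g_1(P^*),V^*\rangle,\qquad y=\rho_1+N_1(X,V)-N_1(P^*,V^*).$$
The variable $\zeta$ is symmetric, and $\mathbb E\zeta^2\le\pi^2\lambda^2/(4k)+s^2\le4s^2$.

Each $N_1$ is an average of $k$ conditionally independent centered terms. Since sine is 1-Lipschitz, $N_1(X,V)-N_1(P^*,V)$ has $L_2$ norm at most $\frac\pi2h\sqrt{3/k}$. By (6), $N_1(P^*,V-V^*)$ has $L_2$ norm at most $\pi h/\sqrt k$. As $k$ exceeds a large constant,
$$\mathbb E|y|\le12h/M+6h/\sqrt k\le x/100.$$

If $x\le\Gamma/2$, we use that $\chi$ is odd, monotone and 1-Lipschitz to get
$$\Psi(X,V)\ge x\Pr(|\zeta|\le\Gamma/2)-\mathbb E|y|\ge0.98x.$$
If $x>\Gamma/2$, then $|\zeta|\le x/4$ and $|y|\le x/4$ hold together with probability at least $0.9$. Hence $\Psi(X,V)\ge0.9\Gamma/4-0.1\Gamma=\Gamma/8$.

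In both cases $\Psi(X,V)\ge\min(h/4,\Gamma/8)$. Choose $c_0$ so that $2\eta<\Gamma/8$. Then $\|\hat P-P^*\|_F\le8\eta$. The total failure probability is at most $4e^{-2n}\le e^{-n}$. ∎

### F. Proof of Theorem 4.1, part 3

Since $L\le d$, the clipping decoder is not needed. It suffices to prove the empirical bound in Lemma 5.1(a) and the $\xi_\ell$ part of (5).

Put $W_\ell=\Phi_\ell-\Phi^*$. Apply Bernstein's inequality to $x^\top(\sum_\ell u_\ell W_\ell)x$, with $x$ and $u$ ranging over nets of the unit spheres. Because $L\le n\le m$, with probability at least $1-e^{-3n}$,
$$\sup_{\|u\|=1}\Big\|\sum_\ell u_\ell W_\ell\Big\|\le CK^2\sigma_1^*\sqrt{n/m}.$$
This bounds each $\|W_\ell\|$. So $\|E_\ell\|_F\le\delta$ for all $\ell$, by Claim 2.1, if $C_0=CK^2$.

Let $Y_\ell=P_\perp E_\ell P^*$. The identity $\Phi_\ell P_\ell=P_\ell\Phi_\ell$ gives
$$Y_\ell\Phi^*-\Phi^*Y_\ell=P_\perp W_\ell P^*+P_\perp(W_\ell E_\ell-E_\ell W_\ell)P^*.$$
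On this block, the linear map on the left has smallest singular value at least $\Delta$. Also $|\langle\xi_\ell,V\rangle|\le|\langle Y_\ell+Y_\ell^\top,V\rangle|$. Hence
$$\sup_{V\in\mathcal V}\Big(\frac1L\sum_\ell\langle\xi_\ell,V\rangle^2\Big)^{1/2}\le\sqrt{\frac2L}\sup_{\|u\|=1}\Big\|\sum_\ell u_\ell Y_\ell\Big\|_F\le C\Big(\frac\delta{\sqrt L}+\frac{\delta^2}{\sqrt r}\Big).$$
When $m\ge\kappa^2L\bar b/r$, this is at most $Cs\sqrt{d/L}$. Together with Lemma 5.2 it gives both inequalities in (5). ∎

### G. Proof of Theorem 4.2

We prove each of the three terms separately, since the largest is at least a third of their sum. In each case we choose a prior that gives mass at least $0.9$ to a set of *admissible* instances. We show that the probability of an admissible instance together with error at most $\epsilon$ is at most $0.2$. Some admissible instance then has success probability below $1/2$.

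The bounds hold for every value of the coins, public or private, so we fix them. The protocol is then a binary tree, and the data sets that lead to any vertex form a product set. Put $d'=r(n-r)\ge d/2$.

For $B\in\mathbb R^{(n-r)\times r}$, let $P_B$ project onto the columns of $\binom IB$. We have $B'-B=(-B\ \ I)(P_{B'}-P_B)\binom I{B'}$. Thus
$$\|B-B'\|_F\le1.01\|P_B-P_{B'}\|_F\quad\text{if }\|B\|,\|B'\|\le0.1.\tag{9}$$
We also use that a ball of radius $\varrho$ has $N(0,v^2I_{d'})$ measure at most $\big(\sqrt e\,\varrho/(v\sqrt{d'})\big)^{d'}$.

*1) The first term.* Take $\Phi^*=I+P_B$, where $B$ has i.i.d. $N(0,c/n)$ entries. Call $B$ admissible if $\|B\|\le0.1$. The protocol has at most $2^{Lb}$ outputs. By (9), each output succeeds on admissible instances of total mass at most $(C\epsilon/\sqrt r)^{d'}$. The sum of these masses is at most $0.1$ for $\epsilon=c\sqrt r\,4^{-Lb/d}$.

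*2) A local family.* Put $\Delta=3/(2\kappa)$ and $\nu=1-\Delta\ge1/4$. For $\Theta\in\mathbb R^{(n-r)\times r}$, let a sample be $(g,\Theta g+z)$, with independent $g\sim N(0,I_r)$ and $z\sim N(0,\nu I_{n-r})$. Call $\Theta$ admissible if $\|\Theta\|\le\Delta/20$.

The SVD of $\Theta$ splits the covariance into blocks $\left(\begin{smallmatrix}1&t\\t&t^2+\nu\end{smallmatrix}\right)$, one for each singular value $t$, and further eigenvalues equal to $\nu$. For admissible $\Theta$, each block has determinant $\nu$ and larger eigenvalue in $[1,3/2]$. So the gap is at least $\Delta$, and $\sigma_1^*/\Delta\le\kappa$. The top projection is $P_B$, with $\|B\|\le\|\Theta\|/(\Delta-\|\Theta\|^2)\le0.1$. Invariance of its range gives
$$\Theta=\Delta B+(B-\Theta)\Theta^\top B.$$
Subtracting two such identities gives $\|\Theta-\Theta'\|_F\le1.02\Delta\|B-B'\|_F+0.02\|\Theta-\Theta'\|_F$. By (9), $\|\Theta-\Theta'\|_F\le(2/\kappa)\|P_B-P_{B'}\|_F$.

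Let $\Theta$ have i.i.d. $N(0,v^2)$ entries with $v^2\le c/m$. Since $m\ge\kappa^2n$, it is admissible with probability at least $0.9$. For
$$\epsilon=c\kappa v\sqrt d,\tag{10}$$
any fixed output succeeds on admissible instances of mass at most $e^{-10d'}$.

*3) An information bound.* We claim that without attacks the transcript $\mathsf T$ satisfies
$$I(\Theta;\mathsf T)\le Cv^2mL\bar b.\tag{11}$$
The score of node $\ell$ is $\mathsf S_\ell=\nu^{-1}\sum_{i\le m}z_ig_i^\top$, and the score of the transcript is $\sum_\ell\mathbb E_\Theta[\mathsf S_\ell\mid\mathsf T]$. For fixed $\Theta$, the data sets remain independent given $\mathsf T$. So the summands are orthogonal in $L_2$. Apply Claim 2.3 to the probability of each transcript, as a function of $\Theta$, and sum. This gives
$$I(\Theta;\mathsf T)\le\frac{v^2}2\sum_\ell\mathbb E\big\|\mathbb E_\Theta[\mathsf S_\ell\mid\mathsf T]\big\|_F^2.$$

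The $\ell$-th term can only increase if we also condition on the other nodes' data and on node $\ell$'s matrix $G=(g_1,\dots,g_m)$. Then $\mathsf T$ takes at most $2^b$ values, and $\mathsf S_\ell$ is centered Gaussian with covariance at most $4\|G\|^2I$. Jensen's inequality, applied to its moment generating function, gives $\|\mathbb E[\mathsf S_\ell\mid F]\|_F^2\le8\|G\|^2\log(1/\Pr F)$ for every event $F$. So the term is at most $8b\,\mathbb E\|G\|^2\le Cmb$. It is also at most $\mathbb E\|\mathsf S_\ell\|_F^2\le4md$. This proves (11).

*4) The second term.* Take $v^2=cd/(mL\bar b)$. This is at most $c/m$ because $L\bar b\ge d$. By (11), $I(\Theta;\mathsf T)\le d'$. Data processing for the success event bounds its probability by $(d'+\log2)/(10d')<0.2$. Substituting $v$ in (10) gives the second term.

*5) The Byzantine term.* Take $v^2=c\tau^2/(m\bar b)$. We first ignore the corruption budget and make the transcript independent of $\Theta$.

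For a vertex $\alpha$ of the tree, let $p_\ell(\alpha)$ be the probability under $\Theta$ that node $\ell$'s honest answers agree with the path to $\alpha$. Let $\bar p_\ell(\alpha)$ be its average over the prior. The two vanish at the same vertices, which we discard. Let $\Lambda_\ell(\alpha)\ge1$ be the maximum of $p_\ell/\bar p_\ell$ along the path from the root to $\alpha$. Put
$$u_\ell(\alpha)=p_\ell(\alpha)/\Lambda_\ell(\alpha)\le\bar p_\ell(\alpha).$$

When node $\ell$ is asked at $\alpha$, the adversary acts as follows, using independent randomness for each node.

- If the node is uncorrupted and its true answer is $i$, it is left alone with probability $\Lambda_\ell(\alpha)/\Lambda_\ell(\alpha i)$. Otherwise it is corrupted.
- A node that is corrupted now, or was corrupted earlier, answers $i\in\{0,1\}$ with probability proportional to $\bar p_\ell(\alpha i)-u_\ell(\alpha i)$.

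By telescoping, the node agrees with the path to $\alpha$ and stays uncorrupted with probability $u_\ell(\alpha)$. By induction, its total probability of agreeing with this path is $\bar p_\ell(\alpha)$. Indeed, the mass that answers as a corrupted node at $\alpha$ is
$$\bar p_\ell(\alpha)-u_\ell(\alpha0)-u_\ell(\alpha1)=\sum_i\big(\bar p_\ell(\alpha i)-u_\ell(\alpha i)\big),$$
and this exactly fills the two deficits. So the transcript has law $Q=\prod_\ell\bar p_\ell$ for every $\Theta$.

It remains to count the corruptions. Let $Q_\ell=p_\ell\prod_{j\ne\ell}\bar p_j$, and let $\mathrm{KL}_\ell$ be the divergence of $Q_\ell$ from $Q$. Node $\ell$ is eventually corrupted with probability
$$1-\mathbb E_{Q_\ell}[1/\Lambda_\ell]=\int_0^1Q_\ell(F_x)\,dx,\qquad F_x=\{1/\Lambda_\ell\le1-x\}.$$
Partition $F_x$ by the first vertex at which $\bar p_\ell/p_\ell\le1-x$. This shows $Q(F_x)\le(1-x)Q_\ell(F_x)$. KL divergence dominates squared Hellinger distance, so
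$$\mathrm{KL}_\ell\ge\Big(\sqrt{Q_\ell(F_x)}-\sqrt{Q(F_x)}\Big)^2\ge x^2Q_\ell(F_x)/4.$$
The corruption probability is therefore at most $\int_0^1\min(1,4\mathrm{KL}_\ell/x^2)\,dx\le4\sqrt{\mathrm{KL}_\ell}$.

The prior average of $Q_\ell$ is $Q$. Hence $\mathbb E\,\mathrm{KL}_\ell$ equals $I(\Theta;\mathsf T)$ in an experiment where only node $\ell$'s data depend on $\Theta$. Condition on the other data and apply (11) with one node. This gives $\mathbb E\,\mathrm{KL}_\ell\le Cv^2m\bar b$. For small $c$, the expected number of corruptions is thus at most $\tau L/10$.

The actual adversary follows this strategy until it would exceed $\tau L$ corruptions, and then corrupts no further nodes. By Markov's inequality this happens with probability at most $0.1$. The success probability is therefore at most $0.1+e^{-10d'}<0.2$. Substituting $v$ in (10) gives the third term. ∎

## VI. Conclusions and Open Questions

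The guarantee of the Subspace Median needs only $O(nr+L)$ transmitted numbers in total. Further bits reduce the error at the rate given by Theorems 4.1 and 4.2, and interaction changes only the constants in that rate.

Several questions remain open.

- Our sketches are dense, so the protocols need more computation than those of [1]. Structured sketches might avoid this.
- We do not know how close a polynomial-time decoder can come to the optimal rate when $nr/L\ll\tau\ll1$.
- The Byzantine term of the lower bound uses an adaptive choice of nodes. We have not proved it for a set that is fixed in advance.
- The upper bound does not cover $m\ll\kappa^2nr$, or sub-Gaussian data outside the range of Theorem 4.1, part 3.

## Appendix: Proofs of the Lemmas in Sec. V-C

### A. Proof of Lemma 5.1

(a) For $n+t\le m$, we have $\|\Phi_\ell-\Phi^*\|\le C\sigma_1^*\sqrt{(n+t)/m}$ with probability at least $1-2e^{-t}$ [20, Sec. 4.7]. Use Claim 2.1 in this range, and $\|E_\ell\|_F^2\le2r$ outside it. For every $t\ge0$ we get $\|E_\ell\|_F^2\le C\kappa^2r(n+t)/m$ with that probability. Integration gives the first claim. An exponential moment bound for the independent sum gives the second.

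(b) The reflection $R$ commutes with $\Phi^*$. So $RD_\ell$ has the same law as $D_\ell$, and its top projection is $RP_\ell R$.

(c) Symmetry follows from (b). Write $D_\ell=(\Phi^*)^{1/2}G$ with $G$ standard Gaussian, and put $f(G)=\langle E_\ell,\Pi_*V\rangle$. The event $\Omega=\{\|\Phi_\ell-\Phi^*\|\le\Delta/4\}$ has probability at least $1-2e^{-cm/\kappa^2}$.

For $G,G'\in\Omega$, the two sample covariances have gap at least $\Delta/2$. Their difference has Frobenius norm at most $C\sigma_1^*\|G-G'\|_F/\sqrt m$. By Claim 2.1, $f$ is $C\kappa/\sqrt m$-Lipschitz on $\Omega$.

Extend $f|_\Omega$ to a function $F$ on the whole space with the same Lipschitz constant. The set $\Omega$ is invariant under $G\mapsto RG$, and $f(RG)=-f(G)$. So $(F(G)-F(RG))/2$ is also such an extension, and it has mean zero. Gaussian concentration now gives
$$\Pr(|f|>t)\le4e^{-cmt^2/\kappa^2}\quad\text{for }0\le t\le1.$$
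Since $\|\phi\|_F\le\lambda\le1$, we have $|\langle\xi_\ell,V\rangle|\le\min(|f|,1)$. Its sub-Gaussian norm is therefore at most $C\kappa/\sqrt m\le\delta/\sqrt d\le s$. ∎

### B. Proof of Lemma 5.2

Fix $V$ with $\|V\|_F=1$. Let $f_{\ell j}(X)$ be the $(\ell,j)$ summand of $\sum_\ell u_\ell\langle g_\ell(X),V\rangle$, and put
$$Z=\sup_{X\in\mathcal B}\Big|\sum_{\ell,j}\big(f_{\ell j}(X)-\mathbb Ef_{\ell j}(X)\big)\Big|.$$

*Deviation.* Uniformly in $X$, we have $|f_{\ell j}(X)|\le F_{\ell j}:=\pi\lambda|u_\ell\langle A_{\ell j},V\rangle|/(2k)$. Reveal the pairs $(A_{\ell j},\theta_{\ell j})$ one at a time. By the triangle inequality, the martingale differences of $Z$ are bounded by $F_{\ell j}+3\mathbb EF_{\ell j}$. They are thus conditionally sub-Gaussian, with parameters $C\lambda|u_\ell|/k$. The squared parameters sum to $C\lambda^2/k$. So $Z\le\mathbb EZ+C\lambda\sqrt{t/k}$ with probability at least $1-e^{-t}$.

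*Expectation.* Symmetrize with independent signs $e_{\ell j}$. The value at $X=P^*$ contributes $C\lambda/\sqrt k$. Given the sketches, $f_{\ell j}(X)-f_{\ell j}(P^*)$ is a $(\pi/2)$-Lipschitz function, vanishing at zero, of
$$\frac{u_\ell}k\langle A_{\ell j},V\rangle\langle A_{\ell j},X-P^*\rangle.$$
Since $X-P^*\in\lambda\mathcal V$, the contraction principle gives
$$\mathbb EZ\le\frac{C\lambda}{\sqrt k}+C\lambda\,\mathbb E\sup_{V'\in\mathcal V}|\langle Y,V'\rangle|,\qquad Y=\sum_{\ell,j}e_{\ell j}\frac{u_\ell}k\langle A_{\ell j},V\rangle A_{\ell j}.$$
The component of $Y$ along $V$ has second moment $3/k$. Condition on the signs and on all $\langle A_{\ell j},V\rangle$. The orthogonal component is then a standard Gaussian element of $V^\perp$ times a scalar, and this scalar has mean square $1/k$. As $\mathbb E\sup_{\mathcal V}|\langle A_{11},V'\rangle|\le2\sqrt{2d}$, we obtain $\mathbb EZ\le C\lambda\sqrt{d/k}$.

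Finally, $Z$ is a seminorm in $V$. A union bound over the net of Sec. V-C completes the proof. ∎

### C. Proof of Lemma 5.3

Start with weights $w_\ell=1$. Compute the weighted mean $\hat\mu$ and the top eigenpair $(\nu,v)$ of the weighted covariance. If $\nu\le S^2/\gamma^2$, return $\hat\mu$. Otherwise put $t_\ell=\langle v,z_\ell-\hat\mu\rangle^2$, multiply each $w_\ell$ by $1-t_\ell/\max_{j:w_j>0}t_j$, and repeat. Each update sets a weight to zero, so there are at most $L$ updates.

We show by induction that $J$ has lost no more weight than $J^c$. While this holds, $J$ has weight at least $(1-2\tau)L\ge2\gamma L$. If $J^c$ has lost weight $aL$, its share of the current weight is $f\le(\tau-a)/(1-2a)\le\tau$.

Let $D$ be the difference between the weighted means of $J^c$ and $J$. Then $f(1-f)\|D\|^2\le\nu$. The contribution of $J$ to $\nu$ is at most
$$\frac{S^2}{2\gamma}+(1-f)f^2\|D\|^2\le\frac{S^2}{2\gamma}+\tau\nu.$$
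This is below $\nu/2$ when $\nu>S^2/\gamma^2$. The update removes weight in proportion to these contributions, so the induction continues.

At termination, $\hat\mu$ is within $f\|D\|\le\sqrt{2\tau}\,S/\gamma$ of the weighted mean of $J$. By Cauchy–Schwarz on the removed weight, that mean is within $(\beta+\sqrt\tau S)/(2\gamma)$ of $\mu$. Adding the two bounds proves the lemma. ∎
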